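# Linear Time versus Hardness in Certain Answering of Acyclic Self-Join-Free Queries: Bounded Blocks and Simple Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an uncertain database, the facts that share a primary key value form a block, and a repair keeps one fact of each block. The problem $\mathsf{CERTAINTY}(q)$ asks whether all repairs satisfy $q$. For self-join-free Boolean conjunctive queries, it is known to be coNP-complete when the attack graph of $q$ has a strong cycle, and in P otherwise. We sharpen this dichotomy in two ways.

First, let $q$ have $m$ atoms and no strong cycle, and let the input have $N$ facts in blocks of size at most $b$. We reduce $\mathsf{CERTAINTY}(q)$, in time $O(b^mN)$, to $O(b^m)$ instances of finding the facts of a consistent database that take part in the join. For acyclic $q$ the total time is $O(b^mN)$, which is linear for bounded $b$. A strong cycle gives coNP-completeness already for $b=3$.

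Second, we allow unbounded blocks and classify the acyclic queries with simple keys and no strong cycle. If $q$ avoids two explicit patterns, the problem is solvable in linear time. Otherwise a set disjointness or set containment problem reduces to it in linear time, so it needs essentially quadratic time under the moderate-dimension Orthogonal Vectors and Hitting Set conjectures.

## 1 Introduction

A database that violates its primary keys describes many consistent databases, called repairs. Consistent query answering [3] reports what holds in all of them. Suppose that we store both $\mathrm{Works}(\underline{\text{Ann}},\text{Sales})$ and $\mathrm{Works}(\underline{\text{Ann}},\text{Legal})$, with the key underlined, and that both departments are in Oslo. Ann's department is then uncertain, but she certainly works in Oslo. For a fixed query $q$, the problem of recognizing the databases in which $q$ is certain is denoted $\mathsf{CERTAINTY}(q)$. Throughout, *query* means Boolean conjunctive query without self-join.

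Wijsen [16] studied this problem for acyclic queries through their attack graphs. He proved coNP-completeness when there is a strong cycle, and membership in P when all cycles are weak and terminal. He conjectured that every acyclic query without a strong cycle is tractable. Koutris and Wijsen proved this, also for cyclic queries [12], and later improved P to logarithmic space [13].

On a consistent database, an acyclic query takes linear time [17]. We ask how much of this efficiency survives uncertainty. Let $m$ be the number of atoms, $N$ the number of facts, and $b$ the largest number of facts of one relation that share a key value. Our contributions are as follows.

1. If $q$ has no strong cycle, then $\mathsf{CERTAINTY}(q)$ reduces to $O(b^m)$ semijoin reductions of consistent databases. For acyclic $q$ it is solvable in time $O(b^mN)$ (Theorem 4). Hence, for every fixed $b\ge3$, each acyclic query is solvable in linear time or is coNP-complete (Corollary 1).
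2. Say that $q$ has *simple keys* if in each atom the key contains at most one variable, or all variables of the atom. An acyclic query with simple keys and no strong cycle is solvable in time $O(N)$, whatever $b$ is, unless it contains one of two patterns (Theorem 5).
3. Each pattern yields a linear-time reduction from a basic problem on set families (Theorem 3). Under the conjectures stated as Hypothesis 1, the acyclic queries with simple keys therefore fall into three decidable classes: linear, polynomial but essentially at least quadratic, and coNP-complete (Corollary 2).
4. Under the same hypothesis, the gap between linear and quadratic time fails for composite keys: one acyclic query has exponent exactly $3/2$ (Proposition 1).

All algorithms and reductions are deterministic and unconditional. We do not obtain a complete linear-time classification when composite keys and unbounded blocks occur together.

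Section 2 reviews related work, and Sections 3 and 4 give definitions. Section 5 proves the lower bounds. Sections 6 and 7 give the two algorithms, and Section 8 discusses what remains open. The lemmas are proved in the Appendix.

## 2 More Related Work

The closest result is by Fan, Koutris, Ouyang, and Wijsen [6]. They obtain linear time for queries that have a *pair-pruning join tree*, with no restriction on keys or blocks. Such queries form a proper subclass of the acyclic queries with an acyclic attack graph. Both of our algorithms allow attack cycles. The fixpoint algorithm of Figueira et al. [7] handles every query without a strong cycle, but the degree of its time bound grows with the query. Hannula [10] studies combined complexity for unary keys and acyclic attack graphs. The P versus coNP-complete dichotomy for simple keys is due to Koutris and Suciu [11].

We reuse several ideas.

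- The construction in Section 5 is an abstract form of the reduction in [16].
- Lemma 3 is a version of the frugal-repair arguments of [11, 12].
- Lemma 5 abstracts the marking argument of [16] and the dissolution of cycles in [12, 13].
- The bags of Section 7 are related to saturation [13] and to FD-extensions [5]. The key graph used there appears in [10, 11].

The new ingredients are the bottom-up elimination of attack components, the treatment of merged cycles by counting, the two patterns with their structure theory, and a linear-time test for long cycles in layered digraphs. For comparison, the long-cycle algorithm of Gabow and Nie [8] for general digraphs takes time roughly proportional to the product of the numbers of vertices and arcs.

## 3 Preliminaries

**Queries and repairs.** A query $q$ is a finite set of atoms with distinct relation names. Constants are allowed. Let $V$ be the set of variables of $q$. For an atom $F$, let $V_F$ be its set of variables and $K_F\subseteq V_F$ the set of variables in its key. We call $F$ *all-key* if $K_F=V_F$, and a *choice atom* otherwise. Thus $q$ has simple keys if $|K_F|\le1$ for all choice atoms. An atom $F$ *meets* a set $U$ if $V_F\cap U\neq\emptyset$.

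A *block* of a database $\mathbf{db}$ is a maximal set of facts with the same relation name and key value. A *repair* takes one fact from each block. For $S\subseteq q$, an *$S$-repair* does so for the relations of $S$ only. An atom is *settled* if all its blocks are singletons.

An *embedding* is a valuation $\theta$ over $V$ with $\theta(q)\subseteq\mathbf{db}$. A set of facts *contains* $\theta$ if it includes $\theta(q)$. The database is *certain* if every repair contains an embedding.

A block with a fact that does not match its atom can be deleted, since a falsifying repair may as well choose that fact. We assume this has been done. The $F$-facts are then valuations over $V_F$, and two of them share a block exactly when they agree on $K_F$. All-key atoms are therefore settled.

**Acyclic joins.** A *join tree* is a tree on the atoms in which the atoms containing any given variable form a subtree. A query or join is *acyclic* if it has a join tree. We use two standard facts about subtrees of a tree. Pairwise intersecting subtrees have a common node (the Helly property). Among four subtrees that intersect cyclically, two opposite ones intersect.

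The query is fixed. We work on a RAM with $O(\log N)$-bit words, and values are integers of that length. Tuples can thus be sorted and grouped in linear time. When a routine is applied to many parts of an input, one global sort first renumbers the values within each part. For a fixed acyclic join, the following tasks take linear time:

- removing the tuples that extend to no tuple of the join [17];
- counting, for every tuple, the join tuples that extend it, by sums and products along the join tree;
- deciding whether some join tuple satisfies a fixed set of disequalities between columns [4].

A set of tuples is *factorized* if it is given as a disjoint union of a bounded number of acyclic joins of linear-size relations. Auxiliary columns are allowed if the other columns determine them. The first two tasks above extend to factorized sets.

## 4 Attack Graph and Regions

Each atom $F$ gives a functional dependency $K_F\to V_F$. Let $\mathrm{cl}(X)$ be the closure of $X\subseteq V$ under all these dependencies, and call $X$ *closed* if $X=\mathrm{cl}(X)$. Let $F^+$ be the closure of $K_F$ under the dependencies of $q\setminus\{F\}$.

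Two variables are *adjacent* if they share an atom. Connectivity of variable sets refers to this relation. Let $C_F$ be the component of $V\setminus F^+$ that includes $V_F\setminus F^+$, with $C_F=\emptyset$ if $V_F\subseteq F^+$.

The *attack graph* [12, 15] has an edge $F\rightsquigarrow G$ if $G\ne F$ and $G$ meets $C_F$. The attack is *weak* if $K_G\subseteq\mathrm{cl}(K_F)$, and *strong* otherwise. A cycle is strong if one of its attacks is. If there is no strong cycle, then $\mathrm{cl}(K_F)$ is the same for all atoms $F$ of a strongly connected component.

**Theorem 1** ([12]). *If the attack graph of $q$ has a strong cycle, then it has a strong cycle of length two, and $\mathsf{CERTAINTY}(q)$ is coNP-complete. Otherwise $\mathsf{CERTAINTY}(q)$ is in P.*

We use only the statement about cycles of length two.

**Definition 1.** An atom $F$ *enters* $U\subseteq V$ if it meets $U$ and $K_F\cap U=\emptyset$. A *region* is a nonempty connected set of variables entered by at most one atom. It is *free* if no atom enters it, and *owned by $F$* if $F$ enters it. Two regions *touch* if some atom meets both. Otherwise they are *apart*.

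A closure computation that starts outside $U$ can reach $U$ only by applying an atom that enters $U$.

**Lemma 1.**

1. *The components of the complement of a closed set are free regions.*
2. *No atom other than $F$ enters a component of $V\setminus F^+$. Every region owned by $F$ is included in $C_F$, and $C_F$ is owned by $F$ if it is nonempty.*
3. *The set $F^+\cup C_F$ is closed. It includes $V_F$, and also $V_H$ for every atom $H$ that meets $C_F$.*
4. *If $F\rightsquigarrow G$ but not $G\rightsquigarrow F$, then $C_G\subsetneq C_F$.*

## 5 Intractability

Both reductions use one construction. Fix regions $U_1,U_2,U_3$ and nonempty finite sets $D_1,D_2,D_3$. For $\alpha\in D_1\times D_2\times D_3$, let $\hat\alpha$ map each variable $v$ to the tuple $(\alpha_i: v\in U_i)$, regarded as a constant. The fact $\hat\alpha(H)$ records exactly the coordinates $i$ such that $H$ meets $U_i$. Its key records those among them for which $H$ does not enter $U_i$.

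For each atom we specify which values of its recorded coordinates are *allowed*, and we put the corresponding facts into the database. Since each $U_i$ is connected, the embeddings are exactly the valuations $\hat\alpha$ such that every atom allows $\alpha$. An atom that enters no $U_i$ is settled.

**Theorem 2.** *If the attack graph of $q$ has a strong cycle, then $\mathsf{CERTAINTY}(q)$ is coNP-complete on databases with $b\le3$.*

**Proof.** Membership is clear. By Theorem 1, there are attacks $F\rightsquigarrow G\rightsquigarrow F$ with $K_G\not\subseteq\mathrm{cl}(K_F)$. Let $U_1=C_G$ and $U_2=C_F$, and let $U_3$ be a component of $V\setminus\mathrm{cl}(K_F)$ that intersects $K_G$.

Given a simple graph with at least one edge, let $D_1$ be its vertices, $D_2$ a set of three colours, and $D_3$ its edges. The atom $G$ meets all three regions. It allows $(v,c,e)$ when $v$ is an endpoint of $e$. The other atoms allow everything.

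Only $F$ and $G$ are unsettled. The atom $F$ meets $U_1$, enters $U_2$, and misses $U_3$, while $G$ enters only $U_1$. So a repair chooses a colour for each vertex and an endpoint of $e$ for each pair $(c,e)$. It falsifies $q$ exactly when no endpoint chosen for a pair $(c,e)$ has colour $c$. Such a repair exists if and only if the graph is 3-colourable. ∎

**Definition 2.** Let $A,B,Z$ be regions such that $A$ and $B$ are apart, $Z$ touches both, and $B$ is owned by an atom $G$ with $K_G\cap Z=\emptyset$. The triple $(A,B,Z)$ is

- a *disjointness pattern* if $Z$ is free and $A$ is owned by an atom $F$ with $K_F\cap Z=\emptyset$;
- a *containment pattern* if $A$ is free and $Z$ is owned by an atom $F$ with $K_F\cap A\ne\emptyset$.

**Example 1.** Let $c$ be a constant, and let

$$q_1=\{R(\underline x,y),\ R'(\underline x,y'),\ S(\underline{x,y,z}),\ S'(\underline{x,y',z})\},\qquad q_2=\{R(\underline x,z),\ R'(\underline c,y),\ S(\underline{y,z})\}.$$

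The query $q_1$ has the disjointness pattern $(\{y\},\{y'\},\{z\})$, and $q_2$ has the containment pattern $(\{x\},\{y\},\{z\})$. Both queries are acyclic and have simple keys. Their attack graphs are acyclic, so both have first-order rewritings [15].

The following problems take two nonempty lists $\mathcal A,\mathcal B$ of nonempty sets. The input size is the total size of the sets.

- $\mathsf{DISJ}$: are there $P\in\mathcal A$ and $Q\in\mathcal B$ with $P\cap Q=\emptyset$?
- $\mathsf{CONT}$: does every $Q\in\mathcal B$ include some $P\in\mathcal A$?

**Theorem 3.** *If $q$ has a disjointness pattern, then the complement of $\mathsf{DISJ}$ reduces to $\mathsf{CERTAINTY}(q)$ in linear time. If $q$ has a containment pattern, then $\mathsf{CONT}$ does.*

**Proof.** Use the regions $A,B,Z$ with coordinates $P\in\mathcal A$, $Q\in\mathcal B$, and an element $z$ of the union of all sets. Atoms that meet both $A$ and $Z$ require $z\in P$. Atoms that meet both $B$ and $Z$ require $z\in Q$. There are atoms of both kinds. All other atoms record at most one coordinate and allow everything. As no atom meets both $A$ and $B$, the database has linear size.

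The atoms $F$ and $G$ are distinct, because $F$ meets $A$ and $G$ meets $B$. The atom $G$ misses $A$. It also misses $Z$, since it does not enter $Z$ and its key avoids $Z$. Hence $G$ has a single block, in which a repair chooses $Q$.

In a disjointness pattern, $F$ likewise has a single block, in which the repair chooses $P$. The repair satisfies $q$ exactly when $P\cap Q\ne\emptyset$.

In a containment pattern, $F$ has one block for each $P$, in which the repair chooses some $z_P\in P$. The repair falsifies $q$ exactly when $z_P\notin Q$ for all $P$. This can be arranged if and only if some $Q$ includes no $P$. ∎

**Hypothesis 1.** *For no $\varepsilon>0$ can $\mathsf{DISJ}$ or $\mathsf{CONT}$ be solved in time $n^{2-\varepsilon}d^{O(1)}$ on lists of $n$ subsets of a $d$-element universe.*

These are the moderate-dimension Orthogonal Vectors conjecture [9] and, after complementing the sets of $\mathcal B$, the moderate-dimension form of the Hitting Set conjecture [1]. Refutations of other fine-grained hypotheses were announced in 2026, including 3SUM and APSP [2] and the Exponential Time Hypothesis [14]. We use none of those, and we know of no refutation of Hypothesis 1. To exclude linear time for queries with a pattern, it is enough to assume that neither set problem has a linear-time algorithm.

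## 6 Tractability

### 6.1 Eliminating Atoms

**Lemma 2** (splicing). *Let $S\subseteq q$ and $C\subseteq V$, and suppose that every atom outside $S$ that meets $C$ is settled. Let $\Phi$ consist of the variables outside $C$ that occur in an atom that meets $C$ or belongs to $S$. Let $\theta,\theta'$ be embeddings that agree on $\Phi$. Then the valuation equal to $\theta'$ on $C$ and to $\theta$ elsewhere is an embedding. It uses the facts of $\theta'$ for $S$, and those of $\theta$ for all unsettled atoms outside $S$.*

**Lemma 3.** *Let $S\subseteq q$, let $C\supseteq\bigcup_{F\in S}C_F$, and let $r$ be a $(q\setminus S)$-repair. There is an $S$-repair $s$ with the following property. For every embedding $\theta$ in $r\cup s$ and every $S$-repair $s'$, the repair $r\cup s'$ contains an embedding that agrees with $\theta$ outside $C$.*

**Lemma 4.** *Let $S,C,\Phi$ be as in Lemma 2, with $C\supseteq\bigcup_{F\in S}C_F$. Call a valuation $\xi$ over $\Phi$ **safe** if every $S$-repair includes the $S$-facts of some embedding that extends $\xi$. Fix any $S$-repair $s_0$. Then $\mathbf{db}$ is certain if and only if every repair that includes $s_0$ contains an embedding whose restriction to $\Phi$ is safe.*

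To *eliminate* $S$ is to delete the $S$-facts outside $s_0$ and to add a *filter*, which is an all-key atom over $\Phi$ whose facts are the safe valuations. This preserves the answer and settles the atoms of $S$.

### 6.2 Merging Cycles

A *choice system* has finitely many *indices*. Each index has a finite set of *options*, partitioned into nonempty blocks. There is also a set of *targets*, each consisting of one option per index. A *selection* takes one option from each block. The system is *winning* if every selection contains a target.

Let $F_1,\dots,F_k$ be distinct indices, where $k\ge2$ and subscripts are read modulo $k$. Let $\sigma$ send each option of $F_i$ to a block of $F_{i+1}$ or to a symbol $\bot$. Define a directed multigraph $\Gamma$ on these blocks and $\bot$, in which each option $o$ is an arc from its own block to $\sigma(o)$.

Cycles are always elementary. A strongly connected component other than $\{\bot\}$ is *tight* if no arc leaves it and all its cycles have length $k$. To *merge* $F_1,\dots,F_k$ is to replace them by one index, whose blocks are the tight components and whose options are the cycles of those components.

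**Lemma 5.**

1. *Every selection contains a cycle from each tight component.*
2. *Given one cycle from each tight component, some selection has these as its only cycles of length $k$.*
3. *Suppose that the options of every target for $F_1,\dots,F_k$ form a cycle. Merging, and discarding the targets whose cycle is in no tight component, does not change whether the system is winning.*

The next lemma makes merging fast, even when the number of cycles is superlinear.

**Lemma 6.** *Fix $k\ge2$. Consider a strongly connected directed multigraph whose vertices are divided into $k$ layers, with every arc going from a layer to the next one modulo $k$. In linear time one can decide whether all cycles have length $k$ and, if so, factorize the set of cycles, viewed as $k$-tuples of arcs.*

### 6.3 Queries Without Strong Cycles

Let $\mathsf{REDUCE}(q)$ be the following task: given a consistent database, list its facts that are used by some embedding of $q$.

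**Theorem 4.** *Let $q$ be a query with $m$ atoms whose attack graph has no strong cycle. Then $\mathsf{CERTAINTY}(q)$ can be decided in time $O(b^mN)$ plus $O(b^m)$ calls to $\mathsf{REDUCE}(q)$ on subsets of the input. If $q$ is acyclic, the total time is $O(b^mN)$.*

**Proof.** We eliminate the strongly connected components of the attack graph one at a time, each after all other components that it attacks. Let $q'$ be $q$ together with the filters added so far. Filters do not change closures. We maintain the invariant that $C_F$ is the same in $q'$ as in $q$ for every atom $F$ not yet eliminated.

Let $S$ be the next component. Put $C=\bigcup_{G\in S}C_G$, and let $D$ be the common value of $\mathrm{cl}(K_G)$ for $G\in S$. An atom outside $S$ that meets $C$ is a filter or has been eliminated. So Lemma 4 applies to $q'$. By Lemma 1(3), its set $\Phi$ satisfies $\Phi\subseteq D\setminus C$.

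*The invariant is preserved.* If $C=\emptyset$, then $S$ is a single atom and its filter creates no new adjacency. Otherwise $C$ is connected, because for each attack $G\rightsquigarrow G'$ within $S$ the atom $G'$ meets both $C_G$ and $C_{G'}$.

Let $F\notin S$ be an atom not yet eliminated, so $F$ misses $C$. It suffices to show that $\Phi$ avoids $C_F$ or is included in $F^+\cup C_F$.

- Suppose that $F^+$ intersects some $C_G$ with $G\in S$. Then the computation of $F^+$ applies $G$, so $K_G\subseteq F^+$. Since $F^+\cup C_F$ is closed, it includes $D$ and hence $\Phi$.
- Suppose that $F^+$ avoids $C$ and that $\Phi$ intersects $C_F$. Every variable of $\Phi$ is adjacent to $C$. Hence $C\subseteq C_F$, and so $\Phi\subseteq F^+\cup C_F$.

It remains to compute the safe valuations.

**Sublemma 1.** *The restrictions to $D$ of the embeddings of $q'$ can be listed with $b^m$ calls and $O(b^mN)$ further time.*

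*Proof.* Order each block. For $\mathbf i\in\{1,\dots,b\}^q$, let $r_{\mathbf i}$ take from every $F$-block its $\mathbf i_F$-th fact, or its last fact if the block is shorter. Every embedding lies in some $r_{\mathbf i}$.

In the consistent database $r_{\mathbf i}$, a $G$-fact determines the values on $\mathrm{cl}(K_G)$ of any embedding that uses it. These values are found by a bounded number of key lookups. Each filter has its variables in $\mathrm{cl}(K_G)$ for some eliminated atom $G$. Delete the $G$-facts whose lookups fail or give values rejected by that filter. The embeddings of $q$ in what remains are exactly those in $r_{\mathbf i}$ that pass all filters.

Now call $\mathsf{REDUCE}(q)$. For one atom of $S$, extend the returned facts to $D$ by lookups. All lookups and filter tests are done by sorting, for all $\mathbf i$ together. ⊣

Group the listed rows by their values on $D\setminus C$. Each group $T$ defines a choice system: the indices are the atoms of $S$, the options are their facts, and the rows give the targets. If $T$ is winning, its value on $\Phi$ is safe. Conversely, let $\xi$ be safe, and let $\theta$ be an embedding that extends it. Lemma 2 shows that the group of $\theta$ is winning. So it suffices to find the winning groups.

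**Sublemma 2.** *Given the block sizes, one can decide in time $O(|T|)$ whether a group $T$ is winning.*

*Proof.* A block with an option that no row uses can be deleted together with all rows that use the block, since a selection can take that option. We do this once, by comparing counts, and ignore the blocks that no row uses. Each index then has at most $|T|$ options.

We maintain column sets $K_F\subseteq V_F$ for every index $F$. Two rows share their $F$-block exactly when they agree on $K_F$, and their $F$-option exactly when they agree on $V_F$. We also maintain:

> $(*)$ Each $K_F$ determines all columns under the dependencies $K_G\to V_G$ of the indices, together with the functional dependencies that hold in $T$.

Initially, $D$ is derived from $K_F$ by atoms whose variables lie in $D$. Such an atom is an index, or is settled, or has its variables in $D\setminus C$. In the last two cases its dependency holds in $T$. So $(*)$ holds. Deleting rows preserves it.

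Suppose that there are at least two indices. For every index $F$, there is an index $G\ne F$ such that $V_F\to K_G$ holds in $T$. Otherwise the set of columns determined by $V_F$ in $T$ would be closed under all dependencies in $(*)$ and would omit a column.

Hence there are distinct indices $F_1,\dots,F_k$, with $k\ge2$, such that every $V_{F_i}\to K_{F_{i+1}}$ holds in $T$. These dependencies define $\sigma$ on the options used by rows. Send the other options to $\bot$, and merge by Lemmas 5 and 6. Count the cycles of each tight component. If some of them are used by no row, delete the component and its rows. The remaining options can be listed from the rows.

Add a column $u$ that holds the tight component of the row. Give the new index the column sets $\{u\}$ and $\{u\}\cup\bigcup_iV_{F_i}$. Since every $K_{F_i}\to u$ holds in $T$, the old dependencies are still implied, and $(*)$ persists.

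After fewer than $m$ merges, one index remains. The system is then winning exactly when some block has all its options used by rows. ⊣

Each elimination thus takes $b^m$ calls and $O(b^mN)$ time. At the end all atoms are settled, and the method of Sublemma 1 decides whether an embedding remains. For acyclic $q$, each call takes time $O(N)$. ∎

**Corollary 1.** *Fix $b\ge3$ and an acyclic query $q$. On databases with blocks of size at most $b$, $\mathsf{CERTAINTY}(q)$ is coNP-complete if the attack graph has a strong cycle, and solvable in linear time otherwise.*

## 7 Simple Keys

In this section blocks are unbounded. In Lemmas 7–9, $q$ is acyclic, has simple keys, and has no strong cycle. Fix a join tree $\tau$.

### 7.1 Bags

For a choice atom $F$, let $x_F$ be its key variable, or a special node $0$ if $K_F=\emptyset$. The *key graph* has nodes $V\cup\{0\}$ and an arc $x_F\to y$, labelled $F$, for each $y\in V_F\setminus K_F$. Paths are directed paths in this graph.

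The set $\mathrm{cl}(X)$ consists of the variables reachable from $X\cup\{0\}$. The set $F^+$ consists of those reachable from $\{x_F,0\}$ without an arc labelled $F$. The label of an arc leading into a set of variables enters that set. Hence:

> (P) A path that ends in a free region lies inside it. A path that ends in $C_F$ and has no arc labelled $F$ lies inside $C_F$.

**Lemma 7.** *Let $W$ be an inclusion-minimal set of embeddings such that every repair contains a member of $W$. Let $\theta\in W$, let $\theta'$ be any embedding, and let $\Delta$ be the set of variables on which they differ. Then every variable of $\Delta$ lies in a region included in $\Delta$.*

**Definition 3.** The *bag* of an atom $F$ is the set of variables $v$ such that $F$ meets every region that contains $v$.

The bag of $F$ includes $V_F$, and it intersects a region only if $F$ meets that region. The atoms that meet a region form a subtree of $\tau$. It follows that $\tau$ is a join tree for the bags. By the Helly property:

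> (H) A set $X$ is included in a bag if and only if the regions that intersect $X$ pairwise touch.

Let $q^*$ be $q$ with a new all-key atom over each bag. No bag intersects two regions that are apart. So, by Lemma 1, the components of $V\setminus X$ are the same in $q^*$ as in $q$ whenever $X$ is closed or $X=F^+$. In particular, each $C_F$ is unchanged. Regions continue to refer to $q$.

**Lemma 8.** *In linear time one can compute relations for the bags, of at most $N$ tuples each, such that the extended database is certain for $q^*$ if and only if $\mathbf{db}$ is certain for $q$. Each tuple for the bag of $F$ extends an $F$-fact of $\mathbf{db}$.*

### 7.2 Cells

For $C\subseteq V$, let $\partial C$ be the set of variables outside $C$ that share a bag with a variable of $C$.

**Definition 4.** A *cell* is a free region $C$ such that $\partial C$ is included in a bag, and $C_F\subseteq C$ for all choice atoms $F$ with $x_F\in C$. A *pivot* of $C$ is a variable $x\in C$ such that

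- (a) every choice atom $G$ with $x_G\in C$ and $x\in C_G$ satisfies $\mathrm{cl}(x_G)=\mathrm{cl}(x)$; and
- (b) $\partial C\cup\{x\}$ is included in a bag.

Given a pivot $x$, we write $Y=C\cap\mathrm{cl}(x)$ and $\Xi=\{y\in C:\mathrm{cl}(y)=\mathrm{cl}(x)\}$.

By (P), $Y$ is the set of variables of $C$ reachable from $x$, and $\Xi$ is the strongly connected component of $x$ in the key graph.

**Lemma 9.** *Suppose that $q$ has neither pattern.*

1. *Every component of $V\setminus\mathrm{cl}(\emptyset)$ is a cell.*
2. *Every cell has a pivot.*
3. *For a cell $C$ with a pivot, every component of $C\setminus Y$ is a cell. Moreover, if $x_F\in\Xi$ and $x_G\in Y\setminus\Xi$, then $F$ misses $C_G$.*

### 7.3 The Linear-Time Algorithm

**Theorem 5.** *Let $q$ be an acyclic query with simple keys. If $q$ has no strong cycle, no disjointness pattern, and no containment pattern, then $\mathsf{CERTAINTY}(q)$ can be decided in time $O(N)$.*

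**Proof.** By Lemma 8 we may work with $q^*$. Fix a nonempty domain of size $O(N)$ that contains all values. For each choice atom and each key value over this domain that has no block, add one fact over the domain with that key value. The bag relations keep these facts out of all embeddings, so the answer is unchanged.

We need one observation on projections. Let $X\subseteq V$ be such that, in $q^*$, every component $U$ of $V\setminus X$ has $\partial U$ inside a bag. Remove the bag tuples that extend to no embedding. Then the restrictions of the embeddings to $X$ form the acyclic join of the bag relations projected on $X$. Indeed, a tuple of that join agrees on each $\partial U$ with some embedding. These embeddings can be combined, because no atom meets two components.

We *process* a cell $C$ as follows. Choose a pivot $x$ and recursively process the components of $C\setminus Y$. Then eliminate the set $S$ of choice atoms with key variable in $Y$. Afterwards all choice atoms with key variable in $C$ are settled.

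Since $C$ is free, every choice atom that meets $C$ has its key variable in $C$. Thus Lemma 4 applies to $S$ and $C$, with $\Phi=\partial C$. We impose the filter by deleting tuples of a bag that includes $\partial C$, so the query remains $q^*$.

We show how to find the safe valuations in linear time. If $S=\emptyset$, they are the restrictions of embeddings to $\partial C$, and can be read off a bag. Otherwise let $S_1$ consist of the atoms of $S$ with key variable in $\Xi$, and put $S_2=S\setminus S_1$. Every variable of $\Xi$ is the key variable of some atom of $S_1$.

**Step 1: merging $S_1$.** We maintain a partition of $\Xi$ into *groups*. Each group is an index of a choice system. Its options are tuples with one fact for each atom of $S_1$ whose key variable is in the group. Each group satisfies three conditions.

- (I1) Its set of options is factorized. For each of its variables $y$, we store a partial map $\lambda_y$ from values to its blocks. In any option, $\lambda_y$ sends the key value of each fact keyed by $y$ to the block of that option.
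- (I2) If $\theta$ is an embedding and $\lambda_y(\theta(y))$ is defined for some $y$ in the group, then the facts of $\theta$ for the group form an option.
- (I3) Every repair includes an option from each block. Conversely, given one option from each block, there is a repair of the group's atoms such that every embedding whose facts for the group lie in it uses a given option.

Initially the groups are the singletons $\{y\}$. There is one block for each value $a$, and its options are all combinations of facts with key value $a$. The three conditions are immediate.

Suppose that at least two groups remain. Since $\Xi$ is strongly connected, there are distinct groups $\mathcal G_1,\dots,\mathcal G_k$, with $k\ge2$, and atoms $G_i\in S_1$ keyed in $\mathcal G_i$ that contain a variable $y_{i+1}\in\mathcal G_{i+1}$. For an option of $\mathcal G_i$, let $a$ be the value of $y_{i+1}$ in its $G_i$-fact. Let $\sigma$ send the option to $\lambda_{y_{i+1}}(a)$, or to $\bot$ if this is undefined. Merge the groups. The new map $\lambda_y$ returns the component of the old block if that component is tight, and is undefined otherwise.

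If an embedding gives an option in each of the $k$ groups, then these options form a cycle, by (I1). So (I3) follows from Lemma 5 and the old (I3). For (I2), suppose that an old $\lambda_y(\theta(y))$ lies in a tight component. Then $\theta$ gives an arc starting there. Its head is in the same component, so the old (I2) applies to the next group. Continuing in this way gives all $k$ arcs.

The graph $\Gamma$ may have too many arcs to list. However, both ends of an arc of $\mathcal G_i$ are determined by its $G_i$-fact. Form instead the graph with one arc for each $G_i$-fact that occurs in an option. It has linear size and the same tight components. By Lemma 6 we find these components and factorize their cycles. We then join the result, on each $G_i$-column, with the factorized options of $\mathcal G_i$. Two acyclic joins that share a single column have an acyclic join. This restores (I1) in linear time.

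After boundedly many merges, one group remains. Below, $u$ ranges over its blocks.

**Step 2: adding $S_2$.** Order $S_2$ so that the key variable of each atom occurs in an atom of $S_1$ or in an earlier atom of $S_2$. Fix such an atom as its *parent*. A *play* of $u$ consists of an option of $u$ and one fact for each atom of $S_2$, taken from the block indicated by the parent's fact.

A repair that includes an option includes exactly one play extending it. By (I1) and (I2), the $S$-facts of an embedding $\theta$ form a play of $u$ exactly when $\lambda_x(\theta(x))=u$. Say that a valuation $\xi$ over $\partial C$ *realizes* a play if the play consists of the $S$-facts of an embedding that extends $\xi$.

**Sublemma 3.** *A valuation $\xi$ is safe if and only if, for some $u$, it realizes every play of $u$.*

*Proof.* By (I3), every $S$-repair includes a play of each $u$. This proves sufficiency.

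Suppose that $\xi$ is safe but that each $u$ has a play $p_u$ not realized by $\xi$. Take an embedding $\theta_0$ that extends $\xi$, and a $(q^*\setminus S)$-repair $r$ that includes its facts outside $S$. Let $s_1$ be the $S_1$-repair that (I3) provides for the options of the plays $p_u$. Apply Lemma 3 to $S_2$, the set $E=\bigcup_{G\in S_2}C_G$, and $r\cup s_1$. Call the resulting $S_2$-repair $s_2$.

By safety and splicing with $\theta_0$, the repair $r\cup s_1\cup s_2$ contains an embedding $\theta$ that extends $\xi$. It uses the option of some $p_u$. Let $s_2'$ be an $S_2$-repair that includes the remaining facts of $p_u$. Then $r\cup s_1\cup s_2'$ contains an embedding that agrees with $\theta$ outside $E$.

The set $E$ is included in $C$, and by Lemma 9(3) the atoms of $S_1$ miss it. So this embedding extends $\xi$ and uses the option of $p_u$. Its $S$-facts therefore form $p_u$, a contradiction. ⊣

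**Step 3: counting.** Attach the relation of each atom of $S_2$ to its parent's fact through the key value. This factorizes the plays. So we can compute in linear time the number $p(u)\ge1$ of plays of every $u$.

Let $n(\xi,u)$ be the number of plays of $u$ realized by $\xi$. We have $Y\subseteq\bigcup_{F\in S}V_F\subseteq Y\cup\partial C$. Hence $n(\xi,u)$ is the number of restrictions to $Y\cup\partial C$ of embeddings $\theta$ that extend $\xi$ and satisfy $\lambda_x(\theta(x))=u$.

The observation on projections applies to $Y\cup\partial C$. Each component of its complement is either a cell inside $C$ or has its boundary inside $\partial C$. We count the tuples of the resulting acyclic join at a bag that includes $\partial C\cup\{x\}$, and add up the counts for each pair $(\xi,u)$. This gives all nonzero values $n(\xi,u)$ in linear time. By Sublemma 3, $\xi$ is safe exactly when $n(\xi,u)=p(u)$ for some $u$.

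**The last step.** Process all components of $V\setminus\mathrm{cl}(\emptyset)$. The choice atoms not yet eliminated are those with $K_F\subseteq\mathrm{cl}(\emptyset)$. Define plays for them as in Step 2, starting with an arbitrary fact of each choice atom that has $K_F=\emptyset$.

Every repair includes exactly one play, and every play is included in a repair. An embedding in a repair uses the play of that repair. All other atoms are settled. So the database is certain if and only if the number of plays equals the number of restrictions of embeddings to $\mathrm{cl}(\emptyset)$. Both numbers are sizes of acyclic joins and are computed in linear time. ∎

Theorems 2–5 combine to give the classification.

**Corollary 2.** *For an acyclic query $q$ with simple keys, exactly one of the following cases applies, and it is decidable which.*

1. *There is no strong cycle and no pattern. Then $\mathsf{CERTAINTY}(q)$ is solvable in linear time.*
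2. *There is a pattern but no strong cycle. Then $\mathsf{CERTAINTY}(q)$ is in P. Under Hypothesis 1, it is not solvable in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*
3. *There is a strong cycle. Then $\mathsf{CERTAINTY}(q)$ is coNP-complete.*

**Example 2.** Wijsen [16] proved polynomial bounds for

$$\mathsf C(k)=\{R_1(\underline{x_1},x_2),\dots,R_k(\underline{x_k},x_1)\}\quad\text{and}\quad\mathsf{AC}(k)=\mathsf C(k)\cup\{S(\underline{x_1,\dots,x_k})\}.$$

In $\mathsf{AC}(k)$ no two regions are apart, so Theorem 5 gives linear time. The query $\mathsf C(k)$ is cyclic for $k\ge3$, but it also takes linear time. By Lemma 5, a database is certain for it exactly when its graph of blocks has a tight component, and Lemma 6 tests this.

## 8 Discussion

Neither query of Example 2 has a first-order rewriting [12], while both queries of Example 1 do. Under Hypothesis 1, linear time and first-order rewritability are thus incomparable, even among acyclic queries with simple keys.

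The gap in Corollary 2 depends on the keys being simple. Consider

$$q_3=\{R(\underline c,y),\ R'(\underline c,y'),\ R''(\underline c,v),\ S(\underline{y,w},y'),\ S'(\underline{y',w},y),\ T(\underline{w,v})\},$$

where $c$ is a constant. This query and its attack graph are acyclic.

**Proposition 1.** *$\mathsf{CERTAINTY}(q_3)$ is solvable in time $O(N^{3/2})$. Under Hypothesis 1, it is not solvable in time $O(N^{3/2-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** Let $I,I',I''$ be the sets of values in the blocks of $R,R',R''$. Reject if one of them is empty. Once $y$ and $y'$ are chosen, a repair can avoid the matching fact in every nonsingleton block of $S$ and $S'$. So we delete those blocks. The database is then certain exactly when every triple in $I\times I'\times I''$ extends to an embedding.

Each pair $(y,y')$ needs its own $S$-fact, so we reject if $|I||I'|>N$. Otherwise, for each $w$, the pairs in $I\times I'$ supported by both $S$ and $S'$ form a matching, of size at most $\sqrt N$. Joining with $T$ gives $O(N^{3/2})$ embeddings. We list them and count the triples that they cover.

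For the lower bound, take an instance of $\mathsf{DISJ}$ with $n=p^3$ sets per list, repeating sets if necessary. Split each list into $p$ batches of $p^2$ sets. Index by $\mathbb Z_{p^2}$ both the sets within a batch and the pairs consisting of one batch from each list. Put $I=I'=I''=\mathbb Z_{p^2}$.

For each $j\in\mathbb Z_{p^2}$ and each element $z$, let $w=(j,z)$. Insert $S(\underline{y,w},j-y)$ and $S'(\underline{j-y,w},y)$ if $z$ belongs to set $y$ of the first batch of pair $j$. Insert $T(\underline{w,v})$ if $z$ belongs to set $v$ of its second batch.

A triple $(y,y',v)$ extends to an embedding exactly when sets $y$ and $v$ of pair $y+y'$ intersect. So the database is certain exactly when there is no disjoint pair. Since $N=O(n^{4/3}d)$, an $O(N^{3/2-\varepsilon})$ algorithm would contradict Hypothesis 1. ∎

Two questions remain. One is to find all acyclic queries with composite keys that take linear time on unbounded blocks. Theorems 3 and 4 apply to such queries, but they leave a gap. The other is to determine the exact exponents in case 2 of Corollary 2.

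## References

[1] A. Abboud, V. Vassilevska Williams, J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. SODA 2016.

[2] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.

[4] G. Bagan, A. Durand, E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. CSL 2007.

[5] N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. ICDT 2018.

[6] Z. Fan, P. Koutris, X. Ouyang, J. Wijsen. LinCQA: Faster consistent query answering with linear time guarantees. Proc. ACM Manag. Data 1(1), 2023.

[7] D. Figueira, A. Padmanabha, L. Segoufin, C. Sirangelo. A simple algorithm for consistent query answering under primary keys. ICDT 2023.

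[8] H. Gabow, S. Nie. Finding a long directed cycle. ACM Trans. Algorithms 4(1), 2008.

[9] J. Gao, R. Impagliazzo, A. Kolokolova, R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. SODA 2017.

[10] M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

[11] P. Koutris, D. Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. ICDT 2014.

[12] P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. ACM Trans. Database Syst. 42(2), 2017.

[13] P. Koutris, J. Wijsen. Consistent query answering for primary keys in logspace. ICDT 2019.

[14] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

[15] J. Wijsen. Certain conjunctive query answering in first-order logic. ACM Trans. Database Syst. 37(2), 2012.

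[16] J. Wijsen. Charting the tractability frontier of certain conjunctive query answering. PODS 2013. arXiv:1301.1003.

[17] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

## A Proofs of Section 4

**Proof of Lemma 1.** Let $X$ be closed under the dependency of an atom $H$, and let $H$ meet a component $U$ of $V\setminus X$. Then $K_H\not\subseteq X$, and every variable of $K_H\setminus X$ lies in $U$. So $H$ does not enter $U$. This proves (1) and the first statement of (2).

If $C_F\ne\emptyset$, then $F$ enters it. If a region $U$ is owned by $F$, then the computation of $F^+$ never reaches $U$. Since $U$ is connected and intersects $V_F$, we get $U\subseteq C_F$.

The inclusions in (3) follow from the definition of $C_F$. If $K_H\subseteq F^+\cup C_F$, then $H=F$, or $H$ meets $C_F$, or $V_H\subseteq F^+$. So the set is closed.

For (4), note that $F$ meets $C_F$ and misses $C_G$. If $F^+$ intersected $C_G$, its computation would apply $G$. Then $V_G\subseteq F^+$, contrary to $F\rightsquigarrow G$. So $C_G$ avoids $F^+$. If $C_G$ is nonempty, then $G$ meets both $C_G$ and $C_F$, which gives $C_G\subseteq C_F$. The inclusion is strict by the first remark. ∎

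## B Proofs of Section 6

**Proof of Lemma 2.** An atom that meets $C$ or belongs to $S$ has its variables in $C\cup\Phi$, where the new valuation equals $\theta'$. On every other atom it equals $\theta$. ∎

**Proof of Lemma 3.** For an $S$-repair $s$, let $\rho(s)$ be the set of restrictions to $V\setminus C$ of the embeddings in $r\cup s$.

Let $\theta$ be an embedding in $r\cup s$, let $F\in S$, and let $s_1$ arise from $s$ by replacing $\theta(F)$ with another fact of its block. We claim that $\rho(s_1)\subseteq\rho(s)$. Consider an embedding $\mu$ in $r\cup s_1$ that uses the new fact. It agrees with $\theta$ on $K_F$. It therefore agrees with $\theta$ on $F^+$, since the two repairs coincide outside $F$. By Lemma 1(3), the valuation equal to $\theta$ on $C_F$ and to $\mu$ elsewhere is an embedding in $r\cup s$. It agrees with $\mu$ outside $C$, which proves the claim.

Choose $s$ with $\rho(s)$ inclusion-minimal, and let $s'$ be any $S$-repair. Among the $S$-repairs $t$ with $\rho(t)=\rho(s)$, take one that shares the most facts with $s'$. Suppose that an embedding in $r\cup t$ uses a fact of $t\setminus s'$. Replace that fact by the one in $s'$. By the claim and minimality, $\rho$ does not change, which contradicts the choice of $t$. So every embedding in $r\cup t$ lies in $r\cup s'$, and $\rho(s)\subseteq\rho(s')$. ∎

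**Proof of Lemma 4.** Fix a $(q\setminus S)$-repair $r$. Suppose that $\mathbf{db}$ is certain. Take $s$ from Lemma 3 and an embedding $\theta$ in $r\cup s$. By that lemma, the restriction of $\theta$ to $\Phi$ is safe, and $r\cup s_0$ contains an embedding with the same restriction.

Conversely, let $\theta$ be an embedding in $r\cup s_0$ with a safe restriction. For any $S$-repair $s$, some embedding $\theta'$ agrees with $\theta$ on $\Phi$ and has its $S$-facts in $s$. Lemma 2 gives an embedding in $r\cup s$. ∎

**Proof of Lemma 5.** A selection takes one outgoing arc at each block. In a tight component these arcs stay inside, so they contain a cycle. This proves (1).

For (2), treat each component separately. Select the given cycle if the component is tight. Otherwise select a leaving arc or a cycle longer than $k$. At every other vertex, select the first arc of a shortest path, inside the component, to the tail of an arc selected in this first stage. No further cycle arises.

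By (1) and (2), for each selection of either system there is a selection of the other that contains no additional target. This proves (3). ∎

**Proof of Lemma 6.** All cycle lengths are multiples of $k$, and every closed walk of length $k$ is a cycle. Call a cycle *long* if its length exceeds $k$. Compute a depth-first search tree. The first discovered vertex of a cycle is an ancestor of all its vertices; call it the *top* of the cycle.

Let $\Gamma_t^j$ be the subgraph induced by $t$ and its descendants at most $j$ levels below it. For fixed $j$, each vertex or arc belongs to at most $j+1$ of these subgraphs. So all of them can be built in linear time.

Put $h=k^2$. Call a cycle of length $k$ *local* if it lies in $\Gamma_t^h$, where $t$ is its top. The local cycles correspond bijectively to the closed walks of length $k$ from some $t$ within $\Gamma_t^h$. For each layer of $t$, these walks form an acyclic join: a chain of $k$ arc relations, each carrying the extra column $t$. Thus the local cycles are factorized.

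*Claim 1. If there is no long cycle, then all cycles are local.*

Let $v$ lie on a cycle with top $t$, and let $P$ be the tree path from $t$ to $v$. Cut the part of the cycle from $v$ to $t$ at its vertices on $P$. This gives fewer than $k$ segments. A segment that ends higher on $P$ than it starts forms a cycle with a part of $P$. That cycle has length $k$, so the segment climbs fewer than $k$ levels. Hence $P$ has length less than $k^2$, proving the claim.

Test whether every arc lies on a local cycle. Every arc lies on some cycle, so if the test fails there is a long cycle. Assume that it succeeds. Then the ends of any arc are at distance at most $2h$ in the undirected tree. Also, every arc can be reversed by a path of length $k-1$. So directed distance in the graph is at most $k$ times tree distance.

*Claim 2. A shortest long cycle $L$, if there is one, has length $\ell\le M$, where $M=8hk^2+3$.*

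Let $\delta$ denote undirected distance along $L$. Consider a path of length $p$ between distinct vertices $a,a'$ of $L$, with no inner vertex on $L$. Together with the part of $L$ from $a'$ to $a$, it forms a cycle. If this cycle has length $k$, then $\delta(a,a')<k$. Otherwise it has length at least $\ell$, and then $\delta(a,a')\le p$. In both cases $\delta(a,a')\le kp$. By cutting arbitrary paths at $L$, we see that $\delta$ is at most $k$ times directed distance, and hence at most $k^2$ times tree distance.

Divide $L$ into four consecutive paths, each with at least $\lfloor\ell/4\rfloor$ arcs. Replacing each arc by the tree path between its ends gives four subtrees that intersect cyclically. Two opposite ones share a node. That node is within tree distance $h$ of a vertex of each of the two corresponding paths. Therefore $\lfloor\ell/4\rfloor\le2hk^2$, proving the claim.

A cycle of length at most $M$ with top $t$ lies in $\Gamma_t^{2hM}$. For each $\ell$ with $k<\ell\le M$, the closed walks of length $\ell$ from some $t$ in $\Gamma_t^{2hM}$ form an acyclic join as above. Such a walk is a cycle when its vertices are pairwise distinct. This is a fixed set of disequalities, so it can be tested in linear time [4]. If no long cycle is found, there is none, and by Claim 1 the local cycles are all the cycles. ∎

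Every relation in this factorization carries the column $t$. Hence the factorizations of vertex-disjoint graphs can be combined by taking unions of corresponding relations.

## C Proofs of Section 7

**Proof of Lemma 7.** Regard all valuations as agreeing on node $0$. A *branch* for $(\theta,\theta')$ is a simple path with at least one arc, whose first node is outside $\Delta$ and whose other nodes are in $\Delta$. Its *first atom* is the label of its first arc.

*Claim 1. Let $P$ be a branch with first atom $F$ and last node $v$. There is $\mu\in W$ such that:*

- *(i) $\mu$ agrees with $\theta$ on $F^+$, and along every branch whose first atom $F'\ne F$ has $\mathrm{cl}(K_{F'})=\mathrm{cl}(K_F)$;*
- *(ii) if $\mu(v)\ne\theta'(v)$, then a proper suffix of $P$ is a branch for $(\mu,\theta')$, and its first atom $G$ satisfies $K_F\not\subseteq\mathrm{cl}(K_G)$.*

By minimality, some repair $r$ contains $\theta$ and no other member of $W$. Let $\mathcal S$ be the set of choice atoms $G$ with $\mathrm{cl}(K_G)=\mathrm{cl}(K_F)$. Form $r'$ from $r$ by choosing $\theta'(G)$ in its block, for $G=F$ and for every $G\in\mathcal S$ with $x_G\in\Delta$. Then $r'$ includes $\theta(G)$ for all $G\ne F$, but not $\theta(F)$. So $r'$ contains some $\mu\in W$ that uses a newly chosen fact $\theta'(G_0)$, with $G_0\in\mathcal S$.

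If $G\in\mathcal S$ and $\mu(x_G)\in\{\theta(x_G),\theta'(x_G)\}$, then $\mu(G)\in\{\theta(G),\theta'(G)\}$. Every $x_G$ with $G\in\mathcal S$ is reachable from $x_{G_0}$ or from $0$, and all labels on such a path belong to $\mathcal S$. Hence $\mu(x_G)\in\{\theta(x_G),\theta'(x_G)\}$ for all $G\in\mathcal S$. In particular, $\mu$ agrees with $\theta$ on $x_F$ and on each $x_{F'}$ as in (i). Statement (i) follows, since $r'$ includes all facts of $\theta$ other than $\theta(F)$.

We also have $\mu(F)=\theta'(F)$. Let $y$ be the last node of $P$ on which $\mu$ and $\theta'$ agree. It is not the first node, so $y\in\Delta$. If $y\ne v$, the label $G$ of the next arc is not in $\mathcal S$, as otherwise $\mu(G)=\theta'(G)$. Since $K_G\subseteq\mathrm{cl}(K_F)$, this proves (ii).

*Claim 2. A branch $P$ with first atom $F$ ends in $C_F$.*

We use induction on the length, simultaneously for all $\theta\in W$. The inner nodes of $P$ lie in $C_F$ by induction. So it suffices to show that the last node $v$ is not in $F^+$.

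Suppose that $v\in F^+$. Claim 1 gives $\mu(v)=\theta(v)\ne\theta'(v)$, and an atom $G$ as in (ii). By induction, $v\in C_G$. The node $x_G$ is an inner node of $P$, so $x_G\in C_F$ and $F\rightsquigarrow G$. There is a path to $v$ from $x_F$ or $0$ inside $F^+\cup\{0\}$. It avoids $x_G$, so by (P) it lies in $C_G$. It must therefore start at the variable $x_F$, and $G\rightsquigarrow F$. This attack is strong by (ii), a contradiction.

*Claim 3. Branches with the same last node have the same first atom.*

Otherwise choose branches $P,Q$ with first atoms $F\ne F'$ and common last node $v$, with $P$ as short as possible. Then $Q$ avoids the inner nodes of $P$. By Claim 2, $v\in C_F\cap C_{F'}$. The path $Q$ has no arc labelled $F$, and $P$ has none labelled $F'$. By (P), $Q$ lies in $C_F$ and $P$ lies in $C_{F'}$. Thus $F$ and $F'$ attack each other, and $\mathrm{cl}(K_F)=\mathrm{cl}(K_{F'})$.

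Apply Claim 1 to $P$. By (i) for $Q$, we have $\mu(v)=\theta(v)$. So there is an atom $G$ as in (ii), and $v\in C_G$ by Claim 2. The path $Q$ avoids $x_G$, so it lies in $C_G$, and $G\rightsquigarrow F'$. This attack is strong. Also $F'\rightsquigarrow G$, since $x_G$ lies on $P$. This is again a contradiction.

Finally, let $v\in\Delta$, and let $U$ be the set of variables with a path to $v$ inside $\Delta$. This set is connected. An atom that enters $U$ has its key node outside $\Delta$, so it is the first atom of a branch ending in $v$. By Claim 3 there is at most one such atom. Hence $U$ is a region. ∎

**Proof of Lemma 8.** At each node $F$ of $\tau$, start with a copy $T_F$ of the $F$-facts. We add the missing bag columns one at a time, keeping $\tau$ a join tree. We maintain that the join of these relations consists of embeddings and includes every minimal set $W$ as in Lemma 7. This invariant gives the required equivalence.

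If some column is missing, there are a variable $v$ and adjacent nodes $F,G$ such that $v$ is in the bag of $F$, is a column of $T_G$, and is not a column of $T_F$. Let $L$ be the set of columns common to $T_F$ and $T_G$. First remove all tuples that do not extend to the join. Then delete from $T_G$ every tuple whose $L$-value occurs with two values of $v$. Now $L$ determines $v$ in $T_G$. So joining $T_F$ with the projection of $T_G$ on $L\cup\{v\}$ adds the column without increasing the number of tuples.

Suppose that the deletion removes some $\theta\in W$. Then the previous join has a tuple that agrees with $\theta$ on $L$ and differs on $v$. Combine it, on the $G$-side of the tree edge, with $\theta$ on the $F$-side. The result is an embedding that agrees with $\theta$ on $V_F$ and differs on $v$. By Lemma 7, some region contains $v$ and is missed by $F$. This contradicts that $v$ is in the bag of $F$.

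The number of steps depends only on $q$, and each takes linear time. ∎

**Proof of Lemma 9.** Note that if $C$ is a region, then every region that intersects $\partial C$ touches $C$.

(1) Let $C$ be a component of $V\setminus\mathrm{cl}(\emptyset)$. It is free, and $\partial C\subseteq\mathrm{cl}(\emptyset)$. If $x_F\in C$, then $\mathrm{cl}(\emptyset)\subseteq F^+$, so $C_F\subseteq C$. A region that intersects $\partial C$ is reached by a path from $0$. It is therefore owned by an atom whose key lies in $\mathrm{cl}(\emptyset)$. Two such regions that are apart would form a disjointness pattern with $Z=C$. By (H), $\partial C$ is included in a bag.

(2) Apply the Helly property to $C$ and the regions that intersect $\partial C$. Some bag then includes $\partial C$ and a variable $y\in C$. If $y$ satisfies (a), it is a pivot.

Otherwise, among the choice atoms $F$ with $x_F\in C$ and $y\in C_F$, choose one with $C_F$ maximal. Then $x_F$ satisfies (a). Indeed, if $x_G\in C$ and $x_F\in C_G$, then $G\rightsquigarrow F$. Maximality and Lemma 1(4) give $F\rightsquigarrow G$, so the two keys have the same closure.

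Let $A$ be the set of nodes with a path to $x_F$. By (P) it is included in $C$, and it is a free region. Let $B$ be a region that contains some $v\in\partial C$. We show that $B$ touches $A$.

The variables $v$ and $y$ share a bag. So $B$ touches $C_F$, and $v\in F^+\cup C_F$ by Lemma 1(3) for $q^*$. As $C_F\subseteq C$, we have $v\in F^+$. Suppose that $A$ and $B$ are apart. Then $x_F\notin B$, so a path to $v$ from $x_F$ or $0$ inside $F^+\cup\{0\}$ has an arc leading into $B$. Thus $B$ is owned by an atom whose key lies in $F^+$. Then $(A,B,C_F)$ is a containment pattern, a contradiction.

By the Helly property, some atom $H$ contains a variable $a\in A$ and has $\partial C$ in its bag. Follow a path from $a$ to $x_F$, and let $x$ be its first node in $\mathrm{cl}(x_F)$. Then $\mathrm{cl}(x)=\mathrm{cl}(x_F)$.

The variable $x$ satisfies (a). An atom $G$ violating (a) would label no arc of a path from $x_F$ to $x$. By (P) we would have $x_F\in C_G$, contrary to (a) for $x_F$.

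For (b), suppose that a region contains $x$ but not $a$. It is owned by the label $G$ of an arc on our path from $a$ to $x$. Then $x\in C_G$ and $x_G\in C\setminus\mathrm{cl}(x)$, contrary to (a). So every region that contains $x$ contains $a$, and $x$ is in the bag of $H$.

(3) By (a) and (P), if $x_G\in C\setminus\Xi$, then every path from $x$ to a variable of $C_G$ has an arc labelled $G$. If $x_F\in\Xi$, each variable of $F$ is reachable from $x$ using only atoms keyed in $\Xi$. This proves the second statement. It also shows that $C_G$ avoids $Y$ whenever $x_G\in C\setminus Y$.

Let $C'$ be a component of $C\setminus Y$. The set $(V\setminus C)\cup Y$ is closed, so $C'$ is free and $\partial C'\subseteq Y\cup\partial C$. By the previous paragraph and connectivity, $C_G\subseteq C'$ whenever $x_G\in C'$. It remains to show that $\partial C'$ is included in a bag.

Suppose not. By (H), there are regions $A,B$ that are apart and contain variables $u,v\in\partial C'$, respectively. The bag that includes $\partial C\cup\{x\}$ cannot intersect both. Say that it avoids $A$. Then $u\in Y$ and $x\notin A$. So $A$ is owned by the label $F$ of an arc on a path from $x$ to $u$, and $x_F\in Y$.

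The region $C'$ touches $A\subseteq C_F$ and avoids $F^+\subseteq\mathrm{cl}(x)$. Hence $C'\subseteq C_F$, and therefore $v\in F^+\cup C_F$. Also $x_F\notin B$, since $F$ meets $A$.

Suppose that $B$ is free. By (P), $v$ is reachable from neither $x_F$ nor $0$, so $v\notin F^+$. Then $v\in C_F\subseteq C$, and so $v\in Y$. A path from $x$ to $v$ lies in $B$ and thus avoids $x_F$. By (P), $x\in C_F$, and by (a), $x_F\in\Xi$. But then $x_F$ has a path to $v$, a contradiction.

So $B$ is owned by an atom $G$. Its key avoids $C'$, as otherwise $v\in C_G\subseteq C'$. The key of $F$ avoids $C'$ too. Hence $(A,B,C')$ is a disjointness pattern, which contradicts the assumption. ∎
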